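\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rW}{\mathrm{W}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Capacity Results for Multi-Server Private Linear Transformation:\\ The Joint Privacy Case}
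\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Private Linear Transformation with joint privacy when $K$ messages are replicated on $N$ servers, any $T<N$ of which may collude. A user computes $L$ linear combinations of $D$ of the messages and must hide which $D$-subset is involved. With one server the capacity is known to be $L/(K-D+L)$. With several servers it has been open for $1<L<D<K$. We consider the range $K-D\le L$. For uniformly random Maximum Distance Separable (MDS) coefficient matrices, we prove that the capacity is $L/(L+(K-D)T/N)$ in three cases: when $K-D\ge N(D-L)$, when $\min\{L,D-L\}\le 2$, and when $\max\{L,D-L\}\ge 0.98K$ and $K$ is large. For Generalized Reed--Solomon coefficient matrices we prove the same formula on the entire range, over every field of order at least $K-1$. We also exhibit parameters for which linear protocols approach the capacity over a small field and stay bounded away from it over all large fields.
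\end{abstract}

\begin{IEEEkeywords}
Private Information Retrieval, Private Computation, Linear Transformation, Colluding Servers, MDS Codes.
\end{IEEEkeywords}

\section{Introduction}
In this work, we study \emph{Private Linear Transformation with Joint Privacy (JPLT)}, a problem posed by Heidarzadeh, Esmati, and Sprintson~\cite{HES}. Each of $N$ servers holds the same $K$ messages. A user selects $D$ of them and needs their image under an $L\times D$ matrix. The selected set must remain secret, although the matrix need not, and the download should be as small as possible. The case $L=D$ is multi-message Private Information Retrieval (PIR), and the case $L=1$ is a form of private linear computation. The intermediate values $1<L<D$ describe the application that motivated~\cite{HES}: reducing the dimension of a secretly chosen set of attributes.

The main result of~\cite{HES} is that the single-server capacity equals $L/(K-D+L)$, both for MDS and for full-rank coefficient matrices. The first open problem listed there is to find the capacity with several servers. For non-colluding servers and MDS matrices, Kazemi and Sprintson~\cite{KS} proved a general upper bound, which for $K-D\le L$ equals
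\begin{equation}\label{eq:KS}
\frac{L}{L+(K-D)/N}.
\end{equation}
They settled the case $L=1$, as did Esmati and Heidarzadeh~\cite{EH}, by combining a single-server protocol with the private computation scheme of Sun and Jafar~\cite{SJPC}. At the other extreme, $L=D$, the bound~\eqref{eq:KS} is attained by the scheme of Banawan and Ulukus~\cite{BU}, and Zhang and Ge~\cite{ZG} extended that result to colluding servers.

To our knowledge, no multi-server capacity has been determined for $1<L<D<K$. The scheme in~\cite[Remark~2]{EH} computes the combinations one at a time and has rate $(1+1/N+\dots+1/N^{K-D+L-1})^{-1}$. The method used for $L=1$ would require an optimal scheme for privately computing several combinations at once, and the schemes of Gholami \emph{et al.}~\cite{GWJ} for that task are shown to be optimal within a factor of two.

\subsection{Main Contributions}
We allow any $T<N$ servers to collude, and we prove that for $K-D\le L$ the single-server formula extends to
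\[
\frac{L}{L+(K-D)T/N}
\]
in two settings. For MDS coefficient matrices, it is the capacity on three families of parameters. The first, $N(D-L)\le K-D\le L$, contains a positive proportion of all triples $(K,D,L)$ for each $N$. For Generalized Reed--Solomon (GRS) coefficient matrices, it is the capacity whenever $K-D\le L$. The capacity for MDS matrices outside our three families, and the range $K-D>L$, are not settled here.

The converse adapts known arguments, and the new part is achievability. We give two protocols, the \emph{Split Syndrome protocol} and the \emph{Polynomial Basis protocol}. Both borrow a principle from~\cite{SJT}: the vectors applied to an unwanted message span only a fraction $T/N$ of the message space. Our task is to reconcile this with the parity checks of the demand, so that the user pays for $L$ messages instead of $D$. Finally, we show that one of the three families cannot be obtained from linear protocols over large fields. This contrasts with the single-server protocols of~\cite{HES}, which are designed for all sufficiently large fields.

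\subsection{Notation}
Bold-face symbols denote the random variables of the problem setup, and $H(\cdot)$ denotes entropy in bits. We write $[n]\triangleq\{1,\dots,n\}$, and $e_s$ for the $s$th unit vector. Distance between distributions means total variation distance. Constants in $O(\cdot)$ depend only on $N$ and $K$. When random choices are made over a finite field $\F$, \emph{with high probability (whp)} means with probability $1-O(1/|\F|)$.

\section{Problem Setup}
\subsection{Models and Assumptions}
Fix integers $1\le T<N$ and $1\le L\le D<K$, and put
\[
R\triangleq K-D,\qquad r\triangleq D-L,\qquad \Delta\triangleq L+RT/N .
\]
Every server stores $X_1,\dots,X_K\in\F_q^S$. Let $B\triangleq S\log_2 q$. The user has a \emph{support} $\rW\subset[K]$ of size $D$ and an $L\times D$ \emph{coefficient matrix} $\rV$ over $\F_q$. The \emph{demand} is $\mathrm{Z}\triangleq\rV\mathrm{X}_{\rW}$, where $\mathrm{X}_\rW$ has rows $X_j$, $j\in\rW$. We write $\overline{\rW}\triangleq[K]\setminus\rW$.

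A matrix is MDS if all its maximal minors are nonzero. An $[n,k]$ GRS code is specified by nonzero \emph{multipliers} $\alpha_j\in\F_q$ and distinct \emph{points} $(a_j,b_j)\in\{(1,b):b\in\F_q\}\cup\{(0,1)\}$, $j\in[n]$. Its codewords are $(\alpha_jf(a_j,b_j))_{j\in[n]}$, where $f$ ranges over the homogeneous polynomials of degree $k-1$ in two variables. Every GRS code is MDS. We consider three sets $\mathbb{V}$ of coefficient matrices:
\begin{itemize}
\item \emph{Model I:} all $L\times D$ MDS matrices.
\item \emph{Model II:} all $L\times D$ matrices of rank $L$.
\item \emph{Model III:} all generator matrices of $[D,L]$ GRS codes.
\end{itemize}
Models I and II are those of~\cite{HES}. Model III concerns the matrices for which~\cite{HES} gives an explicit version of its MDS protocol, with the point at infinity allowed. The variables $\bX_1,\dots,\bX_K,\bW,\bV$ are independent, and each is uniform on its range.

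\subsection{Privacy and Recoverability Conditions}
From $(\bW,\bV)$ and private randomness, the user generates discrete queries $\bQ=(\bQ_1,\dots,\bQ_N)$, independently of the messages. Server $n$ returns an answer $\bA_n$ that is a function of $\bQ_n$ and the messages. Let $\bA\triangleq(\bA_1,\dots,\bA_N)$.

The \emph{joint privacy condition} is that $\bQ_\rT\triangleq(\bQ_n)_{n\in\rT}$ is independent of $\bW$ for every $T$-subset $\rT\subset[N]$. The \emph{recoverability condition} is $H(\mathbf{Z}|\bA,\bQ,\bW,\bV)=0$.

\subsection{Problem Statement}
A \emph{protocol} is a choice of queries and answers that meets both conditions exactly. It is \emph{linear} if each answer is a list of $\F_q$-linear forms in the $KS$ message symbols, with the forms determined by the query. Its \emph{rate} is $LB/\sum_nH(\bA_n)$. The \emph{capacity over $\F_q$} is the supremum of the rate over all protocols and all $S$. As in~\cite{HES,EH}, the \emph{capacity} is the supremum of this quantity over all $q$ for which $\mathbb{V}$ is nonempty.

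\section{Main Results}
Theorems~\ref{thm:MDS} and~\ref{thm:GRS} give the capacity for MDS and GRS coefficient matrices, and Theorem~\ref{thm:lin} concerns the role of the field. They are proved in Sections~\ref{sec:MDS},~\ref{sec:GRS}, and~\ref{sec:lin}.

\begin{theorem}\label{thm:MDS}
Let $1\le T<N$ and $K-D\le L$. The capacity under Model~I is
\[
\frac{L}{L+(K-D)T/N}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $K-D\ge N(D-L)$;
\item[(ii)] $\min\{L,D-L\}\le2$;
\item[(iii)] there is a prime $p$ with $K-1\le p\le\frac{45}{44}\max\{L,D-L\}$.
\end{enumerate}
In cases (i) and (ii), the capacity over $\F_q$ tends to this value as $q\to\infty$, under both Model~I and Model~II.
\end{theorem}

Case (i) is achieved by the Split Syndrome protocol, which needs no structure in the coefficient matrix. In cases (ii) and (iii) we choose a field over which all $[D,L]$ MDS codes are GRS, and apply the next theorem.

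\begin{theorem}\label{thm:GRS}
Let $1\le T<N$ and $K-D\le L$. For every prime power $q\ge K-1$, the capacity over $\F_q$ under Model~III is $L/(L+(K-D)T/N)$.
\end{theorem}

This rate is achieved by the Polynomial Basis protocol. The user hides the support in a module of polynomial vectors and gives each server one vector of a random basis. Any $T$ of these vectors are nearly uniform, while all $N$ generate the module.

\begin{theorem}\label{thm:lin}
Let $T=1$, $N\ge2$, $K-D\le L-2$, and $D\ge20\binom{5(L-1)}{L-1}$. There exist $\epsilon_0>0$ and $q_0$ such that, for every $q\ge q_0$ and every $S$, each linear protocol under Model~I has rate at most $L/(L+(K-D)/N+\epsilon_0)$.
\end{theorem}

The proof extracts from a nearly optimal protocol a polynomial that vanishes to high order at the columns of $\rV$. For a random $\rV$ over a large field there is no such polynomial.

\begin{remark}
Putting $T=N$ in our formula gives the single-server capacity of~\cite{HES}. The case $L=D$ recovers the capacities in~\cite{BU,ZG} for $K\le2D$. For $N=2$, $T=1$, and $(K,D,L)=(1000,600,400)$, case (i) gives capacity $2/3$. For these parameters, the single-server capacity is $1/2$, retrieving the $D$ messages by optimal PIR gives $1/2$, and the rate in~\cite{EH} exceeds $1/2$ by less than $2^{-800}$.
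\end{remark}

\begin{remark}
By the prime number theorem, case (iii) applies when $\max\{L,D-L\}\ge0.98K$ and $K$ is large. In our range $D-L\ge K-2L$, and if (i) fails then $L>K-(N+1)(D-L)$. Hence, for a given $N$, Theorem~\ref{thm:MDS} covers all but finitely many triples with $K-D\le L$ once either $L$ or $D-L$ is fixed.
\end{remark}

\begin{remark}
For $(K,D,L)=(908,907,3)$ and $T=1$, both case (iii) and Theorem~\ref{thm:lin} apply. Linear protocols over $\F_{907}$ approach the capacity, whereas linear protocols over large fields do not.
\end{remark}

\section{Linear JPLT Protocols and Approximate Schemes}
We identify a linear form $\sum_j c_j\cdot X_j$ with the tuple $c=(c_j)_{j\in[K]}$. A linear protocol satisfies the recoverability condition exactly when the requested forms span every symbol of the demand.

We often use the following consequence of the Schwartz--Zippel lemma. Suppose that a matrix of size $O(1)$ has entries that are polynomials of degree $O(1)$ in independent uniform elements of $\F$. Then whp its rank equals its \emph{generic rank}, that is, its rank when the variables are indeterminates. The generic rank is at least the rank at any point over the algebraic closure of $\F$. Thus one example suffices to prove that a lower bound on the rank holds whp.

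Constructions of this kind satisfy our conditions only approximately. Define an \emph{$\epsilon$-scheme} to be a family, indexed by the supports $\rW$, of joint distributions of a matrix $\rV$ and $N$ queries, each a list of at most $KS$ linear forms over $\F_q$, such that:
\begin{enumerate}
\item[(a)] the law of $\rV$ is within distance $\epsilon$ of the uniform law on $\mathbb{V}$;
\item[(b)] for each $T$-subset $\rT$, the laws of $\bQ_\rT$ for any two supports are within distance $\epsilon$;
\item[(c)] with probability at least $1-\epsilon$, the queries contain at most $\Delta S$ forms in total, and these span every symbol of $\rV\mathrm{X}_\rW$.
\end{enumerate}
It is convenient to describe a scheme by generating $\rV$ along with the queries. The user, who is given $\rV$, samples from the conditional law.

\begin{lemma}\label{lem:exact}
Every $\epsilon$-scheme yields a linear protocol with
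\[
\sum_nH(\bA_n)\le(\Delta+O(\epsilon))B+N\log_2(KS+1).
\]
In particular, its rate is at least $L/\Delta-o(1)$ as $\epsilon\to0$ and $B\to\infty$.
\end{lemma}

\begin{proof}
Let $\star$ be the query for all $KS$ symbols. Couple the scheme's matrix with the user's uniform matrix so that they differ with probability at most $\epsilon$. If they differ, or if the event in (c) fails, replace every query by $\star$. Recovery is now certain. Let $\pi_\rW$ be the resulting law of the query tuple. For any two supports, the marginals of these laws on at most $T$ servers are within distance $5\epsilon$.

For $\rU\subseteq[N]$, let $\pi^\rU_\rW$ be the law obtained by replacing the queries outside $\rU$ by $\star$. M\"obius inversion gives
\[
\pi_\rW=\sum_{\rU'\subseteq[N]}\ \sum_{\rU\subseteq\rU'}(-1)^{|\rU'|-|\rU|}\pi_\rW^\rU .
\]
Fix a $T$-subset $\rT$. If $|\rU'|>T$, choose $n\in\rU'\setminus\rT$ and pair the sets $\rU$ that differ only in $n$. This shows that the inner sum has zero marginal on $\rT$. Therefore $\pi_\rW$ has the same marginal on $\rT$ as $\sum_{|\rU|\le T}\kappa_\rU\pi_\rW^\rU$, where
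\[
\kappa_\rU\triangleq\sum_{\rU'\supseteq\rU,\ |\rU'|\le T}(-1)^{|\rU'|-|\rU|}.
\]
Let $\lambda^\rU$ be the pointwise maximum of $\kappa_\rU\pi^\rU_\rW$ over all supports, and set
\[
\nu_\rW\triangleq\sum_{|\rU|\le T}\bigl(\lambda^\rU-\kappa_\rU\pi_\rW^\rU\bigr).
\]
This is a nonnegative measure of mass $O(\epsilon)$. On every $\rT$, the marginal of $\pi_\rW+\nu_\rW$ equals that of $\sum_{|\rU|\le T}\lambda^\rU$, which does not depend on $\rW$. In particular, the mass $\eta$ of $\nu_\rW$ does not depend on $\rW$. Since $T<N$, every tuple of positive $\nu_\rW$-mass contains a $\star$.

With probability $1/(1+\eta)$ the user follows the modified scheme. Otherwise the user ignores $\rV$ and draws the queries from $\nu_\rW/\eta$. Both conditions now hold exactly, and the expected download is at most $(\Delta+O(\epsilon))S$ symbols. The length of each answer has entropy at most $\log_2(KS+1)$, and the bound follows.
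\end{proof}

\section{Proof of Theorem~\ref{thm:MDS}}\label{sec:MDS}
We prove the converse first, then achievability in case (i), and then reduce cases (ii) and (iii) to Theorem~\ref{thm:GRS}.

\subsection{Converse Proof}
For $T=1$ and Model~I, the next bound is due to~\cite{KS}. The proof below follows the method of~\cite{BU,SJT,ZG}.

\begin{lemma}\label{lem:conv}
Let $R\le L$. Every protocol has rate at most $L/\Delta$ under Models~I and~III, and at most $L/\Delta+O(1/q)$ under Model~II.
\end{lemma}

\begin{proof}
Write $H_\rW$ for entropy conditioned on the event $\bW=\rW$. Fix $\rW$. Since $R\le D$, there is a support $\rW'\supseteq\overline\rW$. For every $T$-subset $\rT$,
\begin{align*}
H_\rW(\bA|\bQ,\bV)&=LB+H_\rW(\bA|\bQ,\bV,\mathbf{Z})\\
&\ge LB+H_\rW(\bA_\rT|\bQ,\bV,\bX_\rW)\\
&=LB+H_{\rW'}(\bA_\rT|\bQ,\bV,\bX_\rW).
\end{align*}
The first line uses recoverability. The second holds because $\bV$ and $\bX_\rW$ determine the demand. For the third, the entropy in question depends only on the law of $\bQ_\rT$, which is the same for both supports.

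Han's inequality~\cite{Han} states that the average entropy of $T$ out of $N$ variables is at least $T/N$ times their joint entropy. Averaging over $\rT$ and using recoverability for $\rW'$, we obtain
\[
H_\rW(\bA|\bQ,\bV)\ge LB+\frac TNH_{\rW'}(\bA|\bQ,\bV,\bX_\rW)\ge LB+\frac TNH(\bV\bX_{\rW'}|\bV,\bX_\rW).
\]
The last entropy is $B$ times the expected rank of $R$ specified columns of $\bV$. This expectation is $R$ under Models~I and~III, and $R-O(1/q)$ under Model~II. Finally, $\sum_nH(\bA_n)$ is at least the average of $H_\rW(\bA|\bQ,\bV)$ over $\rW$.
\end{proof}

\subsection{Achievability Scheme for Case (i)}
Assume $R\ge Nr$, and take $\F=\F_q$ and $S=N$. We read server indices and symbol positions modulo $N$. Let $\Sigma_n\triangleq\{n,\dots,n+N-T\}$, and let $\cE_n\subseteq\F^N$ be the space of vectors supported in $\Sigma_n$.

For a $T\times N$ matrix $\mathrm{G}$, define $g^n(\mathrm{G})\in\F^N$ as follows. Its $s$th entry is the determinant formed by column $s$ of $\mathrm{G}$ followed by the $T-1$ columns outside $\Sigma_n$, in a fixed order. This vector lies in $\cE_n$ and in the row space $\cI$ of $\mathrm{G}$. If $\mathrm{G}$ is MDS, then $g^n(\mathrm{G})$ has support exactly $\Sigma_n$ and spans $\cI\cap\cE_n$. In that case, for every $s$,
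\begin{equation}\label{eq:stair}
g^{s+1}(\mathrm{G}),\dots,g^{s+T}(\mathrm{G})\ \text{ form a basis of }\cI,
\end{equation}
because their supports begin at distinct positions in the order $s+1,\dots,s+N$.

The Split Syndrome protocol is obtained by applying Lemma~\ref{lem:exact} to the following three steps. An example is given in the Appendix.

\textbf{Step 1:} Draw a uniform $r\times K$ matrix $\mathrm{H}$ with columns $h_j$. If its submatrix $\mathrm{H}_\rW$ has rank $r$, the rows of $\rV$ are a uniform basis of the null space of $\mathrm{H}_\rW$; otherwise $\rV$ is arbitrary. Independently of these choices, and independently for each $j$, draw vectors $u_j^n\in\cE_n$, $n\in[N]$:
\begin{itemize}
\item If $j\in\rW$, the vectors $u_j^n$ are independent and uniform.
\item If $j\notin\rW$, draw a uniform $T\times N$ matrix $\mathrm{G}_j$ and independent uniform scalars $\gamma_j^n$, and put $u_j^n\triangleq\gamma_j^ng^n(\mathrm{G}_j)$. Let $\cI_j$ be the row space of $\mathrm{G}_j$.
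\end{itemize}
Define the spaces of forms
\[
\cB_n\triangleq\Bigl\{(b_ju_j^n)_{j\in[K]}:\ b\in\F^K,\ \sum_jb_j\,h_j\otimes u_j^n=0\Bigr\}.
\]
The space $\cB_1+\dots+\cB_n$ is the image of a kernel, so its dimension is a difference of the ranks of two matrices with polynomial entries. Let $\beta_n$ be the generic value of this dimension, with $\beta_0\triangleq0$. It does not depend on $\rW$, since permuting the messages carries the construction for one support to that for any other. The query to server $n$ consists of $\beta_n-\beta_{n-1}$ independent uniform elements of $\cB_n$.

\textbf{Step 2:} Each server evaluates the forms in its query and returns their values.

\textbf{Step 3:} The user writes each symbol of the demand as a linear combination of the requested forms, and applies that combination to the answers.

To analyze Step 3, define the spaces of relations
\[
\cR\triangleq\Bigl\{(y_n)\in\prod_n\cE_n:\sum_ny_n=0\Bigr\},\qquad \cR_j\triangleq\cR\cap\prod_n\F u_j^n\quad(j\notin\rW).
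\]

\begin{lemma}\label{lem:rel}
If $R\ge Nr$, then whp $\sum_{j\notin\rW}h_j\otimes\cR_j=\F^r\otimes\cR$.
\end{lemma}

\begin{proof}
Whp all $\mathrm{G}_j$ are MDS and all $\gamma_j^n$ are nonzero. On that event,~\eqref{eq:stair} shows that the map
\[
(b_j^n)_{j\notin\rW,\,n\in[N]}\longmapsto\Bigl(\bigl(\textstyle\sum_nb_j^nu_j^n\bigr)_{j\notin\rW},\ \bigl(\sum_{j\notin\rW}b_j^nh_j\otimes u_j^n\bigr)_{n\in[N]}\Bigr)
\]
has rank $RT+\dim\sum_jh_j\otimes\cR_j$. Its entries are polynomials in the random choices. It therefore suffices to give one example, over the algebraic closure, in which this event and the asserted equality both hold.

Fix an MDS matrix $\mathrm{G}$, and let $\cR_0$ be the relation space of the vectors $g^n(\mathrm{G})$. It has dimension $N-T$. We have $\cR=\bigoplus_s\cR^{(s)}$, where $\cR^{(s)}$ consists of the relations in which every $y_n$ is a multiple of $e_s$. Position $s$ lies in $\Sigma_n$ for $N-T+1$ values of $n$, so $\dim\cR^{(s)}=N-T$.

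The projection $\cR_0\to\cR^{(s)}$ is injective. Indeed, an element of its kernel has $y_n=0$ whenever $s\in\Sigma_n$. It is then a relation among $g^{s+1}(\mathrm{G}),\dots,g^{s+T-1}(\mathrm{G})$, and vanishes by~\eqref{eq:stair}. Hence the projection is bijective.

Let $\Lambda$ be a diagonal matrix with distinct nonzero entries $\theta_1,\dots,\theta_N$. It acts on $\cR^{(s)}$ as the scalar $\theta_s$. The matrix $\mathrm{G}\Lambda^i$ is MDS and has relation space $\cR_0\Lambda^i$. Since the Vandermonde matrix $(\theta_s^i)$ is invertible, $\sum_{i=0}^{N-1}\cR_0\Lambda^i$ contains the projection of $\cR_0$ to every $\cR^{(s)}$, and so equals $\cR$. As $R\ge Nr$, we can let $(h_j,\mathrm{G}_j)$, $j\notin\rW$, take all the values $(e_k,\mathrm{G}\Lambda^i)$ with $k\in[r]$ and $0\le i<N$. Taking $\mathrm{G}_j=\mathrm{G}$ for any remaining $j$, and all $\gamma_j^n=1$, completes the example.
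\end{proof}

\begin{lemma}\label{lem:split}
If $R\ge Nr$, Steps 1--3 define an $O(1/q)$-scheme for Models~I and~II.
\end{lemma}

\begin{proof}
Given that $\mathrm{H}_\rW$ has full rank, $\rV$ is a uniform full-rank matrix, and such a matrix is MDS whp. This proves (a).

Next we prove (b). The queries to $\rT$ are generated from $\mathrm{H}$ and $(u_j^n)_{j\in[K],n\in\rT}$ by a rule that does not involve $\rW$. So it suffices to show that, for $j\notin\rW$, the tuple $(u_j^n)_{n\in\rT}$ is within distance $O(1/q)$ of uniform on $\prod_{n\in\rT}\cE_n$. Call a tuple \emph{good} if its vectors are the rows of an MDS matrix.

The union of any $k$ of the sets $\Sigma_n$, $1\le k\le T$, has at least $N-T+k$ elements. This is clear if the union is everything. Otherwise, cutting the cycle at an uncovered position turns the sets into intervals with distinct left ends, and the bound follows. The union thus meets any $T$ positions in at least $k$ of them. By Hall's theorem, each maximal minor of a generic tuple is a nonzero polynomial. Hence a uniform tuple is good whp.

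A given good tuple is produced whenever $\mathrm{G}_j$ has the same row space as the tuple and the $T$ scalars take the unique correct values. Its probability is therefore at least
\[
|\mathrm{GL}_T(\F_q)|\,q^{-TN}q^{-T}=(1-O(1/q))\,q^{-T(N-T+1)}.
\]
Since $q^{-T(N-T+1)}$ is its probability under the uniform law, (b) follows.

Finally we prove (c). Let
\[
\cM\triangleq\Bigl\{c\in(\F^N)^K:\ \sum_jh_j\otimes c_j=0,\ \ c_j\in\cI_j\text{ for all }j\notin\rW\Bigr\}.
\]
This space contains every $\cB_n$. Whp it contains the symbols of the demand and has dimension $ND+RT-Nr=N\Delta$. We claim that whp $\cM=\sum_n\cB_n$.

For $j\in\rW$, the vectors $u_j^1,\dots,u_j^N$ span $\F^N$ whp, as the example $u_j^n=e_n$ shows. For $j\notin\rW$ they span $\cI_j$ whp, by~\eqref{eq:stair}. So any $c\in\cM$ can be written as $c_j=\sum_nb_j^nu_j^n$. The syndromes
\[
\sigma_n\triangleq\sum_jb_j^n\,h_j\otimes u_j^n\in\F^r\otimes\cE_n
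\]
sum to zero, that is, $(\sigma_n)\in\F^r\otimes\cR$. By Lemma~\ref{lem:rel}, there are scalars $t_j^n$, $j\notin\rW$, such that $\sum_nt_j^nu_j^n=0$ for each $j$ and $\sigma_n=\sum_{j\notin\rW}t_j^nh_j\otimes u_j^n$ for each $n$. Replacing $b_j^n$ by $b_j^n-t_j^n$ leaves $c$ unchanged and makes every syndrome zero. This proves the claim.

Whp, $\dim(\cB_1+\dots+\cB_n)=\beta_n$ for all $n$, and the $n$th query is a basis of $\cB_1+\dots+\cB_n$ modulo $\cB_1+\dots+\cB_{n-1}$. The queries together are then a basis of $\cM$, which gives (c).
\end{proof}

Letting $q\to\infty$ in Lemmas~\ref{lem:exact},~\ref{lem:conv}, and~\ref{lem:split} proves all assertions of Theorem~\ref{thm:MDS} in case (i).

\subsection{Achievability for Cases (ii) and (iii)}
We use the description of GRS codes by Cauchy matrices~\cite{RS,RL}. Put $[i,j]\triangleq a_ib_j-a_jb_i$. By Lagrange interpolation, a $[D,L]$ GRS code has the systematic generator matrix $[\mathrm{I}\,|\,\Omega]$ with
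\begin{equation}\label{eq:cauchy}
\Omega_{ij}=\frac{1}{[i,j]}\cdot\frac{\alpha_j\prod_{k\le L}[k,j]}{\alpha_i\prod_{k\le L,\,k\ne i}[k,i]},\qquad i\le L<j.
\end{equation}
The multipliers are arbitrary. Hence $[\mathrm{I}\,|\,\Omega]$ generates a GRS code if and only if $\Omega_{ij}=1/\det(x_i,x_j)$ for some pairwise linearly independent $x_1,\dots,x_D\in\F_q^2$. In particular, duals of GRS codes are GRS.

We also use a theorem of Voloch~\cite{Vol} (see also~\cite[Section~2]{BL}): \emph{if $p$ is an odd prime, then any set of more than $\frac{44}{45}p+2$ points of the projective plane over $\F_p$, no three collinear, lies on a conic.} The following consequence is standard, and we include its short proof.

\begin{proposition}\label{prop:allGRS}
Every $[D,L]$ MDS code over $\F_q$ is GRS in case (ii) if $q\ge K-1$, and in case (iii) if $q=p$.
\end{proposition}

\begin{proof}
In both cases $q\ge D$. The case $L=D$ is trivial, and otherwise we may assume $L\le D-L$ by duality. For $L=1$ the claim is immediate. For $L=2$, the columns of a generator matrix are nonzero multiples of distinct points.

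Now let $L\ge3$, so that we are in case (iii) and $p$ is odd. Let $[\mathrm{I}\,|\,\Omega]$ be MDS, which means that every square submatrix of $\Omega$ is invertible. For any three rows $\Omega'$ of $\Omega$, the columns of $[\mathrm{I}_3\,|\,\Omega']$ are $D-L+3\ge\frac{44}{45}p+3$ points, no three collinear. They lie on a conic, which is nonsingular because there are at least five of them. A nonsingular conic is projectively equivalent to $\{(a^2,ab,b^2)\}$, so $[\mathrm{I}_3\,|\,\Omega']$ generates a GRS code. Hence any three rows of $(1/\Omega_{ij})$ are dependent. That matrix thus has rank at most two, and we can write $1/\Omega_{ij}=\det(x_i,x_j)$. The entries and the $2\times2$ minors of $\Omega$ are nonzero, so the vectors $x_1,\dots,x_D$ are pairwise independent.
\end{proof}

Over these fields Models~I and~III coincide. Theorem~\ref{thm:GRS} and Lemma~\ref{lem:conv} then give the assertions about Model~I. In case (ii), the laws of $\bV$ under Models~II and~III are within distance $O(1/q)$. The scheme of Lemma~\ref{lem:poly} below is therefore also an $O(1/q)$-scheme for Model~II, and Lemmas~\ref{lem:exact} and~\ref{lem:conv} give the remaining assertion.

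\section{Proof of Theorem~\ref{thm:GRS}}\label{sec:GRS}
The converse is contained in Lemma~\ref{lem:conv}. For achievability we first record how to sample from Model~III.

\begin{proposition}\label{prop:unif}
Uniform distinct points and independent uniform nonzero multipliers produce a uniformly distributed $[D,L]$ GRS code.
\end{proposition}

\begin{proof}
If $L\in\{1,D-1,D\}$, coordinate scalings preserve the law of the code and act transitively on the $[D,L]$ MDS codes. Otherwise, by~\eqref{eq:cauchy}, the code determines the cross-ratios $\Omega_{ij}\Omega_{i'j'}/(\Omega_{ij'}\Omega_{i'j})$ of the points indexed by $i,i',j,j'$. Once the points indexed by $1,2,L+1$ are fixed, these cross-ratios determine all the other points. Every choice of three distinct points is possible, by a linear substitution in $f$. Given the points,~\eqref{eq:cauchy} determines the multipliers up to a common factor. So every code has exactly $(q+1)q(q-1)^2$ descriptions.
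\end{proof}

Fix $q\ge K-1$. Let $\F\triangleq\F_{q^\ell}$ with $\ell\ge2$, let $S\triangleq N\ell$, and regard each message as an element of $\F^N$. One linear form over $\F$ amounts to $\ell$ linear forms over $\F_q$. Put $J\triangleq R+L$, and write
\[
R(N-T)=N\delta+(N-v),\qquad 1\le v\le N .
\]
Then $0\le\delta<R$. Let $d_n\triangleq\delta$ for $n\le v$ and $d_n\triangleq\delta+1$ for $n>v$, so that $\sum_nd_n=R(N-T)$. The Polynomial Basis protocol is obtained by applying Lemma~\ref{lem:exact} to the following steps.

\textbf{Step 1:} As in~\cite{HES}, the demand is embedded in a $[K,J]$ GRS code. Draw such a code over $\F_q$ with uniform points and multipliers. Its codewords that vanish outside $\rW$ form a $[D,L]$ GRS code on $\rW$, with the same points and with multipliers $\alpha_j\prod_{i\notin\rW}[i,j]$. Let $\rV$ be a uniform generator matrix of this shorter code.

Fix $\xi\in\F\setminus\F_q$, and put $\omega_j\triangleq b_j/(a_j+\xi b_j)$ and $\alpha_j'\triangleq\alpha_j(a_j+\xi b_j)^{J-1}$. The $\omega_j$ are distinct, and the $\F$-span of the $[K,J]$ code is $\{(\alpha_j'f(\omega_j))_j:f\in\F[x],\ \deg f<J\}$. For a polynomial vector $f\in\F[x]^N$ of degree less than $J$, define
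\[
Y(f)\triangleq\sum_{j\in[K]}\alpha'_j\,f(\omega_j)\cdot X_j .
\]
Every $\F$-symbol of the demand equals $Y(f)$ for some such $f$ that vanishes at all $\omega_j$, $j\notin\rW$.

For each $j\notin\rW$, let $\cI_j$ be the kernel of an independent uniform $(N-T)\times N$ matrix $\Gamma_j$ over $\F$. Define
\[
\cM_d\triangleq\{f\in\F[x]^N:\ \deg f\le d,\ \ f(\omega_j)\in\cI_j\text{ for all }j\notin\rW\},
\]
with $\cM_{-1}\triangleq0$. Draw $P_n$ uniformly from $\cM_{d_n}$, independently for $n\in[N]$. The query to server $n$ is the list of forms $Y(x^iP_n)$, $0\le i<J-d_n$.

\textbf{Step 2:} Server $n$ returns the values of these $J-d_n$ forms.

\textbf{Step 3:} For each symbol $Y(f)$ of the demand, the user expands $f$ in the vectors $x^iP_n$ and combines the answers accordingly.

\begin{lemma}\label{lem:bal}
For any fixed distinct $\omega_j$, the following statements hold whp:
\begin{enumerate}
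\item[(1)] $\dim\cI_j=T$ for all $j\notin\rW$;
\item[(2)] $\cM_{\delta-1}=0$, $\dim\cM_\delta=v$, and $\dim\cM_{\delta+1}=N+v$;
\item[(3)] for each $j\notin\rW$, evaluation at $\omega_j$ has rank $\min\{v,T\}$ on $\cM_\delta$ and rank $T$ on $\cM_{\delta+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting constraints shows that the dimensions in (1) and (2) are never smaller than stated. Given (1) and (2), the ranks in (3) are never larger than stated, and (3) amounts to upper bounds on $\dim\{f\in\cM_d:f(\omega_j)=0\}$ for $d\in\{\delta,\delta+1\}$. So we need finitely many upper bounds on the nullities of matrices whose entries are affine functions of the $\Gamma_j$. One example suffices for each bound.

List $\overline\rW$ as $j_1,\dots,j_R$ in any order. Let $\cI_{j_i}$ be spanned by $e_{(i-1)T+1},\dots,e_{iT}$, with subscripts read modulo $N$. Since $RT=N(R-\delta-1)+v$, the vector $e_s$ lies in exactly $R-d_s$ of these spaces. Hence
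\[
p_s(x)\triangleq\prod_{j\notin\rW:\ e_s\notin\cI_j}(x-\omega_j)
\]
has degree $d_s$, and $\cM_d$ consists of the vectors of degree at most $d$ whose $s$th entry is divisible by $p_s$ for all $s$. This gives (1) and (2). Moreover, $p_s(\omega_{j_1})\ne0$ exactly when $s\le T$, which gives (3) for $j=j_1$. Any element of $\overline\rW$ can be listed first.
\end{proof}

\begin{lemma}\label{lem:poly}
Steps 1--3 define an $O(q^{-\ell})$-scheme for Model~III.
\end{lemma}

\begin{proof}
The points and multipliers of the shorter code are uniform, so Proposition~\ref{prop:unif} gives (a). The law of the $K$ points and multipliers does not depend on $\rW$, and we condition on them from now on.

For (b), fix $\rT$. Let $\mathcal{G}$ be the event that (1)--(3) hold and that, for every $j\notin\rW$, the vectors $P_n(\omega_j)$, $n\in\rT$, span $\cI_j$. Given spaces $\cI_j$ that satisfy (1)--(3), these $T$ vectors are drawn independently. At most $\min\{v,T\}$ of them are uniform in a subspace of $\cI_j$ of dimension $\min\{v,T\}$, and the others are uniform in $\cI_j$. Thus $\mathcal{G}$ holds whp.

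On $\mathcal{G}$, the tuple $(P_n)_{n\in\rT}$ determines all the spaces $\cI_j$. There are at least $|\F|^{T(N-T)}$ subspaces of dimension $T$ in $\F^N$, and they are equally likely to be $\cI_j$. Also, (2) gives $\dim\cM_{d_n}=N(d_n+1)-R(N-T)$. So for any fixed tuple $P$,
\[
\Pr\bigl((P_n)_{n\in\rT}=P,\ \mathcal{G}\bigr)\le|\F|^{-RT(N-T)}\prod_{n\in\rT}|\F|^{R(N-T)-N(d_n+1)}=\prod_{n\in\rT}|\F|^{-N(d_n+1)}.
\]
The right side is the probability of $P$ when the $P_n$ are independent and uniform among all polynomial vectors of degree at most $d_n$. The law of $(P_n)_{n\in\rT}$ is therefore within distance $1-\Pr(\mathcal{G})$ of that uniform law, which does not involve $\rW$. This proves (b).

For (c), assume (1) and (2). The map that takes the coefficient of $x^\delta$ is injective on $\cM_\delta$. The map that takes the coefficient of $x^{\delta+1}$ has kernel $\cM_\delta$ on $\cM_{\delta+1}$, so it is onto $\F^N$. Thus the coefficient of $x^{d_n}$ in $P_n$ is uniform in a fixed $v$-dimensional space for $n\le v$, and uniform in $\F^N$ for $n>v$. Whp these $N$ coefficients are linearly independent, and then $\det(P_1,\dots,P_N)\ne0$. In that case the vectors $x^iP_n$, $0\le i<J-d_n$, are linearly independent elements of $\cM_{J-1}$. Their number is
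\[
NJ-R(N-T)=N\Delta .
\]
Since $J\ge R$, interpolation shows that this is also $\dim\cM_{J-1}$. They therefore form a basis of $\cM_{J-1}$, which contains every $f$ needed in Step~3. The download is $N\Delta\ell=\Delta S$ symbols of $\F_q$.
\end{proof}

Letting $\ell\to\infty$ in Lemmas~\ref{lem:exact} and~\ref{lem:poly} completes the proof of Theorem~\ref{thm:GRS}.

\section{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}
\subsection{Multiplicities at the Columns of the Coefficient Matrix}
Put $h\triangleq L-1$ and $m\triangleq\binom{5h}{h}$, the number of monomials of degree $4h$ in $L$ variables. Call an MDS matrix $\rV$ \emph{general} if no nonzero homogeneous polynomial of degree $4h$ vanishes at $m$ of its columns. For each set of $m$ columns, this condition is the nonvanishing of a determinant that is a nonzero polynomial in their entries. Hence $\bV$ is general with probability $1-O(1/q)$.

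We use a theorem of Hochster and Huneke~\cite[Theorem~1.1(a)]{HH}: \emph{if $\mathfrak{a}$ is an ideal of a polynomial ring over a field and $h$ is the largest height of its associated primes, then the symbolic power $\mathfrak{a}^{(hk)}$ is contained in $\mathfrak{a}^k$ for all $k\ge1$.} For the ideal of a finite set of rational points of $\mathbb{P}^{L-1}$, the height is $L-1$, and $\mathfrak{a}^{(k)}$ is generated by the homogeneous polynomials with multiplicity at least $k$ at every point. The next argument is the usual derivation of the Waldschmidt--Skoda bound from this containment; see~\cite{HaHu}.

\begin{lemma}\label{lem:mult}
If $\rV$ is general and $D\ge20m$, then a nonzero homogeneous polynomial $F$ of degree $\rho\ge1$ has average multiplicity at most $0.3\rho$ at the columns of $\rV$.
\end{lemma}

\begin{proof}
Consider the columns at which $F$ has multiplicity at least $\rho/4$. If there are none, we are done. Otherwise let $\mathfrak{a}$ be their ideal. Then $F^{4h}\in\mathfrak{a}^{(h\rho)}\subseteq\mathfrak{a}^\rho$. Comparing degrees, $\mathfrak{a}$ contains a nonzero homogeneous polynomial of degree at most $4h$, and hence one of degree $4h$. So there are fewer than $m\le D/20$ such columns. Every multiplicity is at most $\rho$, so the average is at most $\rho/4+\rho/20$.
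\end{proof}

\subsection{Converse Proof for Linear Protocols}
Consider a linear protocol of rate $L/(\Delta+\epsilon)$, where $\epsilon\ge0$ by Lemma~\ref{lem:conv}. Let $\cA_n\subseteq(\F_q^S)^K$ be the span of the forms returned by server $n$, let $\cA\triangleq\sum_n\cA_n$, and let $\cZ\subseteq\cA$ be the $LS$-dimensional span of the demand. We write $|_\rU$ for projection to the messages in $\rU$. Choose $n$ uniformly and independently, and let $\langle y\rangle\triangleq\mathbb{E}[y]/S$. The entropy of an answer is at least $\log_2q$ times the expected dimension of its span. Therefore
\begin{equation}\label{eq:excess}
\langle\dim\cA/\cZ\rangle\le R/N+\epsilon .
\end{equation}

Let $\phi(t)\triangleq\langle\dim\cA_n|_\rU\rangle$, where $\rU$ is a uniform $t$-subset of $[K]$ independent of $(n,\bQ_n)$. By submodularity of rank, $\phi$ is concave. By privacy, any indices chosen using only $\bW$ and fresh randomness are independent of $(n,\bQ_n)$.

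For $t\le L$, choose $\rU$ uniformly inside $\bW$. Then $\cZ|_\rU$ is the whole space, and so $\phi(t)\ge t/N$. Choosing $\rU=\overline\bW$ and using~\eqref{eq:excess}, we get
\begin{equation}\label{eq:R}
R/N\le\phi(R)\le\langle\dim\cA|_{\overline\bW}\rangle\le R/N+\epsilon .
\end{equation}
Concavity gives $R\phi(R)\ge\phi(1)+(R-1)\phi(R+1)$, and hence
\begin{equation}\label{eq:one}
1/N\le\phi(1)\le1/N+R\epsilon .
\end{equation}

We first show that the projections of $\cA_n$ to two messages, viewed as subspaces of $\F_q^S$, differ substantially. Choose $j\notin\bW$ and $k\in\bW$ uniformly. The codimension of $\cA_n|_j$ in $\cA|_j$ is at most that of $\cA_n|_{\overline\bW}$ in $\cA|_{\overline\bW}$. So~\eqref{eq:R} and~\eqref{eq:one} give $\langle\dim\cA|_j\rangle\le1/N+O(\epsilon)$. Since $\cA|_k=\F_q^S$,
\[
S-\dim\cA|_j\le\sum_{i=1}^N\bigl(\dim(\cA_i|_j+\cA_i|_k)-\dim\cA_i|_j\bigr).
\]
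Taking expectations and using $N\ge2$ yields
\begin{equation}\label{eq:pair}
\langle\dim(\cA_n|_j+\cA_n|_k)\rangle\ge\frac1N+\frac1N\Bigl(1-\frac1N\Bigr)-O(\epsilon)\ge\frac3{2N}-O(\epsilon).
\end{equation}
Here $(j,k)$ is a uniform pair of distinct indices, independent of $(n,\bQ_n)$. The same is true of a uniform pair of distinct indices \emph{inside} $\bW$. From now on we choose $(j,k)$ in this second way, and~\eqref{eq:pair} remains valid.

Let $\cB\triangleq\cA_n\cap\cZ$, and let $\Phi_j:\cB\to\F_q^S$ be the projection to message $j$. The space $\cB$ vanishes on $\overline\bW$ and has codimension at most $\dim\cA/\cZ$ in $\cA_n$. Projecting to $\overline\bW\cup\{j,k\}$ and using $R+2\le L$, we find
\[
\langle\dim\im\Phi_j+\dim\Phi_k(\ker\Phi_j)\rangle=\langle\dim\cB|_{\{j,k\}}\rangle\ge\phi(R+2)-R/N-\epsilon\ge2/N-\epsilon .
\]
By~\eqref{eq:one}, the codimensions of $\im\Phi_j$ in $\cA_n|_j$ and of $\Phi_k(\ker\Phi_j)$ in $\cA_n|_k$ have total expectation $O(\epsilon)S$. Together with~\eqref{eq:pair}, this gives
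\begin{equation}\label{eq:big}
\bigl\langle\dim\bigl(\im\Phi_j+\Phi_k(\ker\Phi_j)\bigr)\bigr\rangle\ge\frac3{2N}-O(\epsilon).
\end{equation}

Index the columns of $\rV$ by $\rW$. Every $c\in\cZ$ has the form $c_j=\sum_l\rV_{lj}z_l$, $j\in\rW$, for unique $z_1,\dots,z_L\in\F_q^S$. Define $\Phi(y)$ on $\cB$ by $c\mapsto\sum_ly_lz_l$. This is a matrix of linear forms in $y_1,\dots,y_L$, and its value at column $j$ of $\rV$ is $\Phi_j$. Let $\rho\le S$ be its generic rank.

We bound $\rho$ from below by an argument that goes back to Flanders~\cite{Fla}. Write the matrix of $\Phi_j+\tau\Phi_k$ in a basis that extends a basis of $\ker\Phi_j$. Divide the columns belonging to $\ker\Phi_j$ by the indeterminate $\tau$, and set $\tau=0$. The resulting column space is $\im\Phi_j+\Phi_k(\ker\Phi_j)$, so its dimension is at most $\rho$. By~\eqref{eq:big}, $\langle\rho\rangle\ge3/(2N)-O(\epsilon)$.

If $\rho\ge1$, a nonzero $\rho\times\rho$ minor of $\Phi(y)$ is homogeneous of degree $\rho$, and its multiplicity at column $j$ of $\rV$ is at least $\rho-\rank\Phi_j$. For general $\rV$, Lemma~\ref{lem:mult} then shows that the average of $\rank\Phi_j$ over $j\in\rW$ is at least $0.7\rho$. This is trivially true for $\rho=0$. Consequently,
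\[
\frac1N+R\epsilon\ge\phi(1)\ge\langle\rank\Phi_j\rangle\ge0.7\langle\rho\rangle-O(1/q)\ge\frac{1.05}N-O(\epsilon+1/q).
\]
The constants do not depend on $S$ or $q$. Hence $\epsilon$ is bounded below by a positive constant for all large $q$, which proves Theorem~\ref{thm:lin}.

\section{Conclusion and Future Work}
We extended the single-server JPLT capacity of~\cite{HES} to $N$ servers with $T$-collusion in the range $K-D\le L$. The result covers the whole range for GRS coefficient matrices, and three families of parameters for MDS coefficient matrices. The following problems remain open.
\begin{enumerate}
\item Is the capacity under Model~I equal to $L/\Delta$ for all $K-D\le L$? By Theorem~\ref{thm:GRS}, the answer is yes whenever there is a $q\ge K-1$ for which all $[D,L]$ MDS codes over $\F_q$ are GRS.
\item Does Theorem~\ref{thm:lin} extend to non-linear protocols? It would also be useful to know how far condition (i) can be relaxed over large fields.
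\item Neither of our protocols uses the assumption $K-D\le L$, but the converse does. For $K-D>L$ and $1<L<D$, we do not know the capacity even for GRS coefficient matrices.
\end{enumerate}

\appendix[An Example of the Split Syndrome Protocol]
Let $N=2$, $T=1$, and $(K,D,L)=(5,3,2)$, and write $X_j=(x_j,y_j)$. Suppose that the user wants $X_1-X_3$ and $X_2-X_3$, and that the random choices give $\mathrm{H}=(1,1,1,1,1)$, $u_4^1=u_4^2=(1,0)$, and $u_5^1=u_5^2=(0,1)$. The space $\cB_n$ consists of the forms $\sum_jb_j\,u_j^n\cdot X_j$ with $\sum_jb_ju_j^n=0$. It has the basis
\[
u_j^n\cdot\bigl(X_j-(x_4,y_5)\bigr),\qquad j=1,2,3,
\]
and each server is asked for a random basis of its space. For $j\le3$, the vectors $u_j^1$ and $u_j^2$ are linearly independent whp. The user therefore learns $X_j-(x_4,y_5)$ for $j=1,2,3$, and subtraction gives the demand. Each query is generated from $\mathrm{H}$ and five nearly uniform vectors, whatever the support is.

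Six symbols are downloaded to obtain four, and Lemma~\ref{lem:exact} makes the scheme exact at a cost that vanishes as $q\to\infty$. The capacity is thus $2/3$, compared with $1/2$ for a single server and the rate $8/15$ in~\cite{EH}.

\end{document}
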